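# On the Nontrivial Polars of the Master Equality Polyhedron with Several Rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash, Fukasawa and Günlük showed that the nontrivial facets of the one-row Master Equality Polyhedron (MEP) are the extreme points of a polyhedron with $O(n^3)$ inequalities, called a nontrivial polar. Whether compact nontrivial polars exist for $m\ge2$ rows was left open. We answer this question for every fixed $m$ and every nonzero right-hand side $r\in\{-n,\dots,n\}^m$.

We describe a nontrivial polar by subadditivity conditions with a controlled number of terms. For fixed $m\ge2$ and large $n$, we prove that no nontrivial polar has fewer facets. Its size is polynomial in $n$ when $\|r\|_\infty/n$ is bounded away from 1, and for $m\ge3$ this condition is also necessary. For $m=2$ we determine the exponent of the size up to a constant factor for every such $r$. For each fixed $m\ge 2$, the worst-case size is $n^{\Theta(\log n)}$.

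## 1 Introduction

Let $N=\{-n,\dots,n\}^m$ and $I=N\setminus\{0\}$. For $r\in I$, the Master Equality Polyhedron with $m$ rows is

$$K^m(n,r)=conv\Big\{x\in\mathbb Z_+^I:\ \sum_{v\in I}v\,x_v=r\Big\}.\tag{1}$$

After permuting and negating rows, we may assume that $n\ge r_1\ge\dots\ge r_m\ge0$. We measure how close $r$ is to the boundary of $N$ by

$$s_j=n-r_j,\qquad \gamma_j=\frac{n+1}{s_j+1},$$

so that $n+1\ge\gamma_1\ge\dots\ge\gamma_m\ge1$.

Gomory [6] and Aráoz [1] described the nontrivial facets of master group and master knapsack polyhedra as the extreme points of small linear systems. The main theorem of Dash, Fukasawa and Günlük [3, Theorem 2.6] does the same for $K^1(n,r)$, using subadditivity conditions with at most three terms. A polyhedron of this kind is called a *nontrivial polar* (Definition 2.1), and its *size* is its number of facets.

The same authors considered $m\ge2$ in [4]. They gave an example suggesting that a compact nontrivial polar might not exist; see also the account in [2, Section 1]. They worked instead with *polaroids*, which contain all nontrivial facet-defining inequalities but may have other extreme points, and found compact polaroids for $m\le3$. Buchin, Matoušek, Moser and Pálvölgyi [2] extended this to every fixed $m$. A polaroid suffices for separation, but it does not characterize the facets.

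In this paper we extend the characterization in [3] to any number of rows and determine when it can be compact. We give a nontrivial polar $T$ whose inequalities have at most $2(2m+5)^m\gamma_1\cdots\gamma_m$ terms. Thus $T$ has polynomial size if $m$ and $\varepsilon>0$ are fixed and $\|r\|_\infty\le(1-\varepsilon)n$. For fixed $m\ge2$ and large $n$, we show that $T$ is a smallest nontrivial polar, and that its size $\nu$ satisfies

$$\nu=n^{\Theta(\min\{\log n,\ \gamma_1,\ r_2+1\})}\qquad\text{if } m=2,\tag{2}$$

$$n^{\Omega(\min\{\log n,\ \gamma_1\})}\le\nu\le n^{O(\min\{\log n,\ \gamma_1\cdots\gamma_m\})}\qquad\text{if } m\ge3.\tag{3}$$

The lower bounds concern descriptions without auxiliary variables.

Subadditivity conditions with many terms come from [4]. If the number of terms is left unbounded, our characterization follows from the arguments of [3, 4], and we claim no novelty for that part. Our general bound on the number of terms adapts the use of the Steinitz lemma in [2]. The main new results are the sharper bound for two rows, the minimality of $T$, and the lower bounds. Our midpoint arguments for counting facets are in the spirit of the hiding sets of Kaibel and Weltge [8].

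Section 2 contains the characterization. In Section 3 we prove that $T$ is smallest, and in Section 4 we estimate its size. Section 5 lists two remaining questions.

## 2 Polyhedral analysis of $K^m(n,r)$

We write $K=K^m(n,r)$. Norms are maximum norms, logarithms have base 2, and implied constants may depend on $m$. The unit vectors of $\mathbb R^m$ are $e_1,\dots,e_m$, and $\mathbf 1_V\in\mathbb R^I$ is the indicator vector of $V\subseteq I$. For $\pi\in\mathbb R^I$ we put $\pi_0=0$.

A *list* is a finite multiset of vectors of $N$, and its *cost* under $\pi$ is the sum of $\pi_v$ over its terms. A *solution* is a list with sum $r$. Apart from zero terms, solutions are the integer points of $K$. A solution is *tight* for $\pi$ if its cost is $\pi_r$. Let

$$S=N\cap(r-N)=\prod_{j=1}^m\{-s_j,\dots,n\},\qquad L=N\setminus S.$$

As in [3], the solutions $\{u,r-u\}$ with $u\in S$ are called *elementary*.

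The all-ones vector lies in the recession cone of $K$. Hence the affine hull of $K$ is given by the $m$ equations in (1). Two inequalities are *equivalent* if they differ by a combination of these equations. A facet is *trivial* if it is defined by some $x_v\ge0$, and *nontrivial* otherwise.

**Definition 2.1** *A normalization of inequalities $\pi x\ge\beta$ consists of*

- *$m$ homogeneous linear equations that hold for exactly one member of each equivalence class, and*
- *an equation $\ell(\pi,\beta)=1$, where the linear form $\ell$ is constant on equivalence classes, nonnegative on the inequalities $x_v\ge0$, and positive on nontrivial facet-defining inequalities.*

*A nontrivial polar is a polyhedron of valid inequalities for $K$, all obeying one normalization, such that every extreme point defines a facet and every nontrivial facet is defined by an extreme point.*

We allow some extreme points to define trivial facets. The definition therefore includes the polyhedron of [3], where $\pi_{-n}=0$ and $\ell=\beta+(r/n)\pi_{-n}$.

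### 2.1 Characterization of the nontrivial facets

**Theorem 2.2** *There is an absolute constant $c$ for which the following holds. Let*

$$k=\begin{cases}3&\text{if } m=1,\\ c\min\{\gamma_1,\,r_2+1\}&\text{if } m=2,\\ 2(2m+5)^m\gamma_1\cdots\gamma_m&\text{if } m\ge3,\end{cases}$$

*and let $T\subseteq\mathbb R^I$ be defined by*

$$\begin{aligned}
\pi_{v^1}+\dots+\pi_{v^t}&\ge\pi_{v^1+\dots+v^t}, && 2\le t\le k,\ \ v^i\in I,\ \ v^1+\dots+v^t\in S, &&\text{(SA)}\\
\pi_u+\pi_{r-u}&=\pi_r, && u\in S, &&\text{(EP)}\\
\pi_{e_j}&=0, && j=1,\dots,m, &&\text{(NC1)}\\
\pi_{(n,\dots,n)}&=-1. && &&\text{(NC2)}
\end{aligned}$$

*Then $T$ is a nontrivial polar, where $\pi$ stands for the inequality $\pi x\ge\pi_r$. Its extreme points correspond bijectively to the nontrivial facets of $K$.*

For $m=1$ this is the theorem of [3] in a different normalization, one under which no nonnegativity constraint is an extreme point. The proof occupies the rest of this section.

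### 2.2 Basic properties of the coefficient cone

Let $W$ be the subspace of $\mathbb R^I$ defined by (EP). It has dimension $|L|+\lfloor|S|/2\rfloor$. Put

$$C=\{\pi\in W:\ \pi x\ge\pi_r\text{ is valid for }K\}.$$

The lineality space $E$ of this cone consists of the linear functions $v\mapsto\alpha^Tv$. Let $C_0$ be the cone generated by $E$ and the coefficient vectors of the nontrivial facet-defining inequalities. We regard $\mathbb R^L$ as a coordinate subspace of $\mathbb R^I$.

**Lemma 2.3** *(a) Every nontrivial facet contains all elementary solutions, and $C=C_0+\mathbb R^L_+$. The extreme rays of $C/E$ are the facet-defining inequalities in $C$.*

*(b) If $\pi\in C$ and every $v\in L$ occurs in a solution tight for $\pi$, then $\pi\in C_0$.*

*(c) The cone $C$ spans $W$.*

**Proof.** (a) Let $\pi x\ge\beta$ define a nontrivial facet, and let $y$ be an elementary solution. Every variable is positive at some integer point of the facet. So the facet has integer points $x,x'$ with $x+x'\ge y$. Then $x+x'-y\in K$, which gives $\pi y\le\beta$, and hence $\pi y=\beta$. It follows that $C_0+\mathbb R_+^L\subseteq C$.

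Conversely, a valid inequality is equivalent to a conic combination of facet-defining inequalities and $0\ge-1$. If it belongs to $C$, every inequality used in the combination holds with equality at all elementary solutions. Each is therefore a nontrivial facet-defining inequality or is equivalent to a multiple of $x_v\ge0$ with $v\in L$. Finally, a facet-defining inequality is extreme in the cone of valid inequalities modulo equivalence, and so it is extreme in $C/E$ whenever it lies in $C$.

(b) Write $\pi=\phi+g$ with $\phi\in C_0$ and $g\in\mathbb R_+^L$. Every tight solution $x$ has $gx=0$, so $g=0$.

(c) Solutions with at most two nonzero terms are elementary. Hence every $\pi\in W$ with $\pi_v>\pi_r/3>0$ for all $v\in I$ belongs to $C$. These conditions define an open subset of $W$. It contains the vector equal to $1$ on $L\cup\{r\}$ and to $1/2$ elsewhere. ∎

### 2.3 Irreducible lists

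A *block* of a list is a proper sublist with at least two terms. A list is *irreducible* if its sum lies in $S$ and no block has its sum in $S$. To *merge* a block whose sum lies in $N$ is to replace the block by its sum.

**Observation 2.4** *Merging a block of an irreducible list gives an irreducible list, and the new term lies in $L$.*

The next lemma is essentially the argument of [3, Lemma 2.13].

**Lemma 2.5** *Let $0\le s\le n$. If at least four integers in $[-n,n]$ have their sum in $[-s,n]$, then so do some two or three of them.*

**Proof.** If no term is positive, or none is negative, any two terms will do. Otherwise fix a negative term $-a$. We are done if $i-a\ge-s$ for some positive term $i$. If this never happens, there must be two positive terms $i,j$. Then either $i+j\le n$, or $0<i+j-a<j$. ∎

For more rows we use the Steinitz lemma in the form of Grinberg and Sevastyanov [7]: vectors in $\mathbb R^m$ of norm at most $n$ and with sum zero can be ordered so that all partial sums have norm at most $mn$. The following pigeonhole argument is adapted from [2].

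**Lemma 2.6** *Suppose that the integer points of norm at most $(m+2)n$ are covered by $M$ sets, called cells. Consider a list with more than $2pM$ terms whose sum has norm at most $2n$. Then there are $p$ disjoint blocks and a cell such that each block sum, and also the total of the block sums, is a difference of two points of the cell.*

**Proof.** Let $w$ be the sum of the list. Append two copies of $-w/2$, apply the Steinitz lemma, and delete the two copies. All partial sums now have norm at most $(m+2)n$. Among those with indices $0,2,\dots,2pM$, some $p+1$ lie in one cell. The segments between consecutive ones are the required blocks. ∎

**Corollary 2.7** *An irreducible list has at most $2(2m+5)^m\gamma_1\cdots\gamma_m$ terms. A list whose sum has norm at most $2n$, and which has no block sum in $N$, has at most $2(2m+5)^m$ terms.*

**Proof.** Take $p=1$, and use as cells boxes with $s_j+1$ integer values in coordinate $j$. Their differences lie in $S$, and at most $(2m+5)\gamma_j$ intervals are needed in coordinate $j$. For the second statement, use $n+1$ values in each coordinate. ∎

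We now sharpen the first bound for two rows.

**Lemma 2.8** *Let $m=2$. Suppose that $p$ terms of an irreducible list are marked, and that their sum has norm at most $n$.*

*(a) If every marked term $z$ has $z_1<0$ and $z_2\le0$, then $p<330$.*

*(b) If every marked term $z$ has $z_1<0<z_2$, then $p<330(r_2+1)$.*

**Proof.** Put $(\epsilon,\eta)=(1,1)$ in case (a), and $(\epsilon,\eta)=(-1,r_2+1)$ in case (b). Assume that $p\ge330\eta$.

Merge unmarked terms among themselves for as long as possible. Their sum has norm at most $2n$, so by Corollary 2.7 at most 162 remain. Then apply the following operations for as long as possible, leaving each new term unmarked:

1. merge two unmarked terms whose sum lies in $N$;
2. merge a marked term into an unmarked term $u$ with $u_1>0$ and $\epsilon u_2>0$.

The signs ensure that the result of operation 2 lies in $N$. At most 323 unmarked terms are present at the start or created by operation 1.

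Each of these absorbs at most $\eta$ marked terms through operation 2. Indeed, after $i\ge1$ absorptions the term $u$ lies in $L$. If its first coordinate is still positive, then $u_2<r_2-n\le0$. In case (a) this prevents another absorption. In case (b) we also have $u_2\ge-n+i$, so $i<r_2$. Consequently at least seven marked terms remain throughout.

Suppose that the final list has terms $u,u'$ with $u_1>0$ and $\epsilon u_2'>0$. Both are unmarked. As operation 2 does not apply, $\epsilon u_2\le0$ and $u_1'\le0$. But then $u+u'\in N$, and operation 1 applies.

Hence, in one of the two coordinates, the terms are all nonnegative or all nonpositive. In that coordinate every block sum lies between zero and the total, and so in the range required by $S$. Lemma 2.5, applied to the other coordinate, now gives a block with sum in $S$. This is a contradiction. ∎

**Lemma 2.9** *If $m=2$, an irreducible list has $O(\min\{\gamma_1,r_2+1\})$ terms.*

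**Proof.** First take as cells the intersections of squares of side $n$ with the strips

$$i\le\frac{v_1}{s_1+1}-\frac{v_2}{s_2+1}<i+1,\qquad i\in\mathbb Z.$$

We need $M=O(\gamma_1)$ cells. If there are more than $660M$ terms, Lemma 2.6 gives 330 blocks whose sums, and whose total, lie in $N$. Merge these blocks. Each new term $z$ lies in $L$, so $z_j/(s_j+1)\le-1$ for some $j$. Because $z$ is a difference of two points of a strip, its other coordinate is negative too. This contradicts Lemma 2.8(a), and proves the bound $O(\gamma_1)$.

If $r_2>n/2$, then $\gamma_1\le2(r_2+1)$ and we are done. Otherwise $s_2\ge n/2$. Use $M=O(1)$ squares of side $n/330$, and let $p=330(r_2+2)$. If there are more than $2pM$ terms, we obtain $p$ merged terms $z\in L$. Each of them, and their total, has norm at most $n/330$. As $|z_2|\le s_2$, each has $z_1<0$.

By Lemma 2.8(a), at most 329 of these terms have $z_2\le0$. The others number more than $330(r_2+1)$, and their sum has norm at most $n$. This contradicts Lemma 2.8(b). ∎

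### 2.4 Facet characterization

**Proof of Theorem 2.2.** Choose $c\ge2$ according to Lemma 2.9. By that lemma, Lemma 2.5 and Corollary 2.7, irreducible lists have at most $k$ terms.

We claim that (SA) and (EP) describe $C$. Let $\pi\in C$, and consider any list with sum $w\in S$. Appending $r-w$ gives a solution, so the list costs at least $\pi_r-\pi_{r-w}=\pi_w$. Conversely, let $\pi$ satisfy (SA) and (EP). A list with sum in $S$ and more than $k$ terms has a block with sum in $S$. By induction, applied to the block and to the merged list, (SA) holds for any number of terms. Taking the sum to be $r$ shows that $\pi\in C$.

Next let $\ell(\pi)=n\sum_j\pi_{e_j}-\pi_{(n,\dots,n)}$. This form vanishes on $E$ and on $\mathbb R^L$. Let $\pi\in C$ satisfy (NC1). Any $v\in N$ can be completed to $(n,\dots,n)$ by adding unit vectors, so $\pi_v\ge-\ell(\pi)$. With $v=0$ we get $\ell(\pi)\ge0$. If $\ell(\pi)=0$, then $\pi\ge0$ and $\pi_r\le\sum_jr_j\pi_{e_j}=0$, so $\pi$ does not define a nontrivial facet.

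Thus the extreme rays of $C/E$ on which $\ell$ is positive are exactly the nontrivial facets. Condition (NC1) selects one representative modulo $E$, and (NC2) then says that $\ell=1$. This gives the bijection.

Finally, $\ell$ extends to a form as in Definition 2.1. Add to it a large multiple of $\sum_{u\in S}(\pi_u+\pi_{r-u}-\beta)$. This sum is constant on equivalence classes, zero on $C$, and positive on $x_v\ge0$ for every $v\in S\setminus\{0\}$. ∎

Only irreducible lists are needed in (SA). For $m=1$, the proof of Lemma 2.5 shows that an irreducible triple has the form $i,j,-a$ with $i+j>n$ and $0<i,j<a-(n-r)$. There are at most $\max\{0,2r-n\}^3$ such triples. In particular, $O(n^2)$ inequalities suffice when $r\le n/2$.

We also need a bound that does not depend on $r$. Its proof is a standard exchange argument; see [5, 6].

**Lemma 2.10** *The polyhedron $K$ has $n^{O(\log n)}$ extreme points and extreme rays, each with support of size $O(\log n)$. Hence $C$ and $T$ have $n^{O(\log n)}$ facets.*

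**Proof.** An extreme ray is determined by its support, which has at most $m+1$ elements. Let $x$ be an extreme point with support of size $p$. Distinct integer vectors $0\le y,y'\le x$ give lists with distinct sums, since otherwise $x\pm(y-y')\in K$. Thus $2^p\le(2pn+1)^m$, and $p=O(\log n)$. Also, no block of $x$ sums to zero, so Lemma 2.6 with one-point cells gives $\sum_vx_v=n^{O(1)}$. The count follows.

Within $W$, the cone $C$ is defined by one inequality for each extreme point or extreme ray of $K$, and $T$ is an affine section of $C$. ∎

## 3 Minimality of $T$ when $m\ge2$

Nontrivial polars are not unique, because their recession cones can differ. A lower bound for $T$ therefore need not apply to the others. From now on $m\ge2$ is fixed, and $n$ is sufficiently large in terms of $m$ alone.

**Theorem 3.1** *For fixed $m\ge2$, large $n$ and every $r\in I$, each nontrivial polar of $K^m(n,r)$ has at least as many facets as $T$.*

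We will show that a small nontrivial polar must have many recession directions. A *grid* is a set

$$V=\{u\in N:\ u_j=-\kappa,\ \ u_i\equiv c_i \ (\mathrm{mod}\ q_i)\text{ for all }i\ne j\},$$

where $s_j<\kappa\le n$ and $n/2<q_i\le n$. Note that $V\subseteq L$ and $r_j>0$. Put $d=\lfloor\sqrt n\rfloor$.

**Proposition 3.2** *Let $R\subseteq\mathbb R_+^L$ be a polyhedral cone. If $C_0+R$ has fewer than $2^d$ facets, then $\mathbf 1_V\in R$ for every grid $V$.*

We prove this in the next two subsections, for a fixed grid $V$. Two devices are borrowed from the study of group polyhedra. One is lifting through a homomorphism [6]. The other is the use of coefficients between $1/3$ and $2/3$, which makes validity easy to check.

### 3.1 A family of periodic inequalities

Let $\Gamma=\mathbb Z^m/\langle q_ie_i:i\ne j\rangle$. The *level* of $u\in\Gamma$ is $h(u)=u_j$. The elements of level zero form a finite group $G$ with $n/2<|G|\le n^{m-1}$. Put

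$$\bar N=\{u\in\Gamma:|h(u)|\le n\},\qquad \bar S=\{u\in\Gamma:-s_j\le h(u)\le n\}.$$

We keep the name $r$ for the image of $r$. The grid $V$ is the preimage in $N$ of a single element $v\in\Gamma$ of level $-\kappa$.

A *$\Gamma$-solution* is a multiset in $\bar N$ with sum $r$. It can be *lifted* to a solution: choose any representative in $N$ for each term, and correct the sum with terms $\pm q_ie_i$, $i\ne j$.

A *line* is a coset of $\mathbb Zv$. There are $\kappa|G|\le n^m$ lines, and each meets a level at most once. The *mirror* of a line $X$ is $r-X$. In the finite group $\Gamma/\mathbb Zv$, which has $m$ generators, an equation $2u=b$ has at most $2^m$ solutions. In particular, at most $2^m$ lines equal their mirrors. We call these lines, and the lines through $0$ and $r$, *special*.

Choose points $u^1,\dots,u^d$ of level $n$ whose lines and their mirrors are $2d$ distinct nonspecial lines. The remaining nonspecial lines are *regular*. From each mirror pair of regular lines we choose one, and let $A$ be the union of the chosen lines. Note that $A\cap\mathbb Zv=\emptyset$.

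**Lemma 3.3** *The set $A$ can be chosen with the following property. Let $|i|\le n$, and let $X,Y\subseteq\Gamma$ satisfy $|X|+|Y|\le4$ and $r\notin X+Y+\mathbb Zv$. Then some $a$ of level $i$ has $a+X\subseteq A$ and $Y-a\subseteq A$.*

**Proof.** Choose from each pair independently and uniformly. Fix $i,X,Y$. For $a$ of level $i$, consider the lines through the points of $a+X$ and $Y-a$.

For all but $O(d)$ choices of $a$, these lines are regular and no two are mirrors. Indeed, the hypothesis excludes a mirror relation between $a+x$ and $y-a$, and any other mirror relation prescribes $2a$ modulo $v$. Each remaining $a$ succeeds with probability at least $1/16$.

Each $a$ involves at most four mirror pairs, and each pair is involved for at most eight choices of $a$. So $\Omega(n)$ choices involve pairwise disjoint sets of pairs, and all of them fail with probability $2^{-\Omega(n)}$. Modulo $v$ there are only $n^{O(1)}$ triples $i,X,Y$. A union bound finishes the proof. ∎

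Fix such a set $A$. For $\sigma\in\{1/3,2/3\}^d$, define $f=f_\sigma$ on $\bar N$ as follows. Outside $\bar S$, let $f$ be $0$ at the positive multiples of $v$, and $1/3$ elsewhere. Put $f(0)=0$ and $f(r)=1$. On the rest of $\bar S$:

- $f=1/3$ on $A$, and $f=2/3$ on $r-A$.
- On the line through $u^i$, put $f(u^i)=f(u^i+v)=\sigma_i$, and $f=1/3$ elsewhere. On its mirror, put $f(u)=1-f(r-u)$.
- On a line equal to its mirror, $f(u)$ is $2/3$, $1/2$ or $1/3$ according as $h(u)$ is greater than, equal to or less than $r_j/2$.
- If the lines through $0$ and $r$ differ, $f=2/3$ on the first and $f=1/3$ on the second.

The value $1/2$ occurs only when $2u=r$. The point $0$ is the lowest point of its line in $\bar S$, and $r$ is the highest point of its line in $\bar S$. Hence

$$f(u)+f(r-u)=1\quad(u\in\bar S),\qquad f(u+v)\le f(u)\quad(u,u+v\in\bar S).\tag{4}$$

Let $\pi^\sigma\in\mathbb R^I$ be the pullback of $f_\sigma$. The correction terms $\pm q_ie_i$ cost nothing and lie outside $V$. So lifting preserves cost, and a $\Gamma$-solution avoiding $v$ lifts to solutions avoiding $V$. We call a $\Gamma$-solution *tight* if its cost is 1.

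**Lemma 3.4** *We have $\pi^\sigma\in C_0$. Every element of $\bar N\setminus\{v\}$ occurs in a tight $\Gamma$-solution avoiding $v$, and some tight $\Gamma$-solution contains $v$ exactly once.*

**Proof.** From a $\Gamma$-solution, discard the zero terms and the positive multiples of $v$. Each remaining term costs at least $1/3$, and their sum is $r-iv$ for some $i\ge0$. To prove that the cost is at least 1, we may assume that at most two terms remain.

If $i=0$, the cost is 1 by (4). If $i\ge1$, the sum has level $r_j+i\kappa>n$. There are then exactly two terms $u,u'$, both of positive level and hence in $\bar S$. By (4),

$$f(u)\ge f(u+iv)=f(r-u')=1-f(u').\tag{5}$$

Thus $\pi^\sigma\in C$. The following $\Gamma$-solutions are tight.

(T1) The pair $\{u,r-u\}$, for $u\in\bar S$.

(T2) A triple $\{w,a,r-w-a\}$ whose last two terms lie in $A$, whenever $f(w)=1/3$ and $w\notin\mathbb Zv$. To find $a$, apply Lemma 3.3 at level $r_j$ with $X=\{0\}$ and $Y=\{r-w\}$.

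(T3) A triple $\{w,a,r-w-a\}$ whose last two terms have value $1/3$ and lie outside $\mathbb Zv$, whenever $f(w)=1/3$ and $w\in\mathbb Zv$. Here $\kappa\le h(w)\le n$, so we can take $a\in A$ of level $r_j+\kappa-h(w)$. The last term has level $-\kappa$. It is not in $\mathbb Zv$, because the line through $r$ is special.

(T4) The triple $\{w,a,r-w-a\}$, where $w\in\bar N$ is a positive multiple of $v$ and $a\in A$ has level $n$. Its terms cost $0$, $1/3$ and $2/3$.

These prove the statements about tight $\Gamma$-solutions. Lifting them and applying Lemma 2.3(b) gives $\pi^\sigma\in C_0$. ∎

**Lemma 3.5** *Let $\phi:\bar N\setminus\{v\}\to\mathbb R$ sum to $\phi(r)$ on every tight $\Gamma$-solution avoiding $v$. Then $\phi=\lambda f+\mu h$ on its domain, for some real $\lambda,\mu$.*

**Proof.** Fix a level $i$ with $|i|\le n$, and let $g\in G$. Suppose that $u,u'$ have level $i$, and that $u,u+g,u',u'+g\in A$. Apply Lemma 3.3 at level $r_j$ with $X=\{0,-g\}$ and $Y=\{r-u,r-u'\}$. For the resulting $a$, the triples

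$$\{u,\ a,\ r-u-a\}\quad\text{and}\quad\{u+g,\ a-g,\ r-u-a\}$$

lie in $A\cap\bar N$, and so are tight. Hence $\phi(u+g)-\phi(u)=\phi(a)-\phi(a-g)$. The same holds for $u'$.

At level $i$, this difference is therefore a function $\Delta(g)$ of $g$ alone. Lemma 3.3 with $X=\{0,g,g+g'\}$ and $Y=\emptyset$ shows that $\Delta$ is defined on all of $G$ and is additive. As $G$ is finite, $\Delta=0$. Thus $\phi(u)=\psi(h(u))$ on $A\cap\bar N$, for some function $\psi$.

Let $-n\le i<n$. Arguing as in (T2), we find tight triples in $A$ with levels $(i,r_j,-i)$ and $(i+1,r_j-1,-i)$. They give

$$\psi(i+1)-\psi(i)=\psi(r_j)-\psi(r_j-1).$$

So we can write $\psi(i)=\lambda/3+\mu i$, and any one of these triples gives $\phi(r)=\lambda+\mu r_j$.

The function $\phi-\lambda f-\mu h$ now vanishes on $A\cap\bar N$ and at $r$. It also sums to zero on every tight $\Gamma$-solution avoiding $v$. By (T2) and then (T3), it vanishes wherever $f=1/3$. By (T1) it vanishes on all of $\bar S$, and by (T4) at the remaining multiples of $v$. ∎

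### 3.2 Rays of a small nontrivial polar

Let $D=C_0+R$, with $R$ as in Proposition 3.2.

**Lemma 3.6** *If $\pi^\sigma+\varepsilon\mathbf 1_V\in D$ for some $\sigma$ and some $\varepsilon>0$, then $\mathbf 1_V\in R$.*

**Proof.** Modulo $E$, write

$$\pi^\sigma+\varepsilon\mathbf 1_V=\phi^1+\dots+\phi^p+g,\tag{6}$$

where each $\phi^l$ defines a nontrivial facet and $g\in R$. A solution $x$ that is tight for $\pi^\sigma$ and avoids $V$ is tight for the left-hand side. It is therefore tight for every $\phi^l$, and $gx=0$. By Lemma 3.4, $g$ is supported on $V$.

Let $\phi$ be one of the $\phi^l$. After subtracting a member of $E$, we may assume that $\phi_{q_ie_i}=0$ for all $i\ne j$. The tight solution $\{r,q_ie_i,-q_ie_i\}$ gives $\phi_{-q_ie_i}=0$. Now lift the tight $\Gamma$-solutions avoiding $v$, and vary the representative of one term. This shows that, outside $V$, the coefficient $\phi_u$ depends only on the image of $u$ in $\Gamma$. By Lemma 3.5,

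$$\phi=\lambda\pi^\sigma+g'\pmod E,$$

with $g'$ supported on $V$.

For $a\in A\cap\bar N$, the $\Gamma$-solution $\{r,a,-a\}$ avoids $v$ and costs more than 1. Validity of $\phi$ thus gives $\lambda\ge0$. By Lemma 3.4, each $w\in V$ occurs exactly once in some solution $x^w$ that is tight for $\pi^\sigma$ and uses no other element of $V$. Validity at $x^w$ gives $g'_w\ge0$.

The facet defined by $\phi$ is therefore contained in $\{x:g'x=0\}$. Since it is nontrivial, $g'=0$.

Hence $x^w$ is tight for every $\phi^l$. Comparing the slacks of the two sides of (6) at $x^w$ gives $g_w=\varepsilon$. So $\varepsilon\mathbf 1_V=g\in R$. ∎

**Lemma 3.7** *If $\sigma\ne\tau$, then $\pi^\sigma+\pi^\tau+\frac13\mathbf 1_V\in C_0$.*

**Proof.** We may assume that $\sigma_i=1/3$ and $\tau_i=2/3$ for some $i$. Exchange the values of $f_\sigma$ and $f_\tau$ at $u^i+v$, and also at $r-u^i-v$. Then raise the value of the first function at $v$ from $0$ to $1/3$. Call the resulting functions $f'_\sigma$ and $f'_\tau$. Their pullbacks add up to the vector in the statement, so it suffices to show that both lie in $C_0$.

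The function $f'_\tau$ still satisfies (4), so its pullback is valid by the proof of Lemma 3.4.

The function $f'_\sigma$ satisfies the first part of (4). Its values at the points $u^i,u^i+v,u^i+2v,\dots$ of $\bar S$ are $1/3,2/3,1/3,1/3,\dots$. Hence $f'_\sigma(u+lv)\le f'_\sigma(u)$ for $l\ge2$ on this line, and by symmetry on its mirror. So (5) holds whenever the discarded terms sum to $lv$ with $l\ge2$. If they sum to $v$, the $\Gamma$-solution contains $v$ and at least two further terms of cost at least $1/3$. Thus this pullback is valid as well.

For both functions, the pairs (T1) are tight. For $w\notin\bar S$, the last two terms in (T2) and (T4) lie on regular lines, where nothing has changed. These triples remain tight, except for the one with $w=v$ under $f'_\sigma$. In its place we use $\{v,u^i,r-u^i-v\}$, whose terms all cost $1/3$. Lemma 2.3(b) now applies to both pullbacks. ∎

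**Proof of Proposition 3.2.** Suppose that $\mathbf 1_V\notin R$. By Lemma 3.7, $\mathbf 1_V$ lies in the span of $D$. By Lemma 3.6, any positive step from $\pi^\sigma$ in the direction $\mathbf 1_V$ leaves $D$. So for each $\sigma$ there is a facet-defining inequality $y\pi\ge0$ of $D$ with

$$y\pi^\sigma=0\quad\text{and}\quad y\mathbf 1_V<0.$$

An inequality serving two different vectors $\sigma,\tau$ would cut off the point in Lemma 3.7. Hence $D$ has at least $2^d$ facets. ∎

### 3.3 Comparing facets

**Lemma 3.8** *If $B\subseteq I$ and $|B|\le\sqrt n$, then the vectors $\mathbf 1_V$ of the grids disjoint from $B$ span $\mathbb R^{L\setminus B}$.*

**Proof.** We begin in one dimension. Let $J=\{-n,\dots,n\}$, and let $B'\subseteq J$ have at most $\sqrt n$ elements. Call a residue class in $J$ *admissible* if its modulus lies in $(n/2,n]$ and it avoids $B'$. We claim that the indicator vectors of the admissible classes span $\mathbb R^{J\setminus B'}$.

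Let $y\in\mathbb R^{J\setminus B'}$ sum to zero on every admissible class. Below, $i$ and $i'$ lie outside $B'$. Each modulus is chosen from $\Omega(n)$ candidates, of which $B'$ excludes only $O(\sqrt n)$.

If $0.1n\le i\le0.9n$ and $0.95n<q\le n$, the class of $i$ is $\{i,i-q\}$. Two consecutive such indices $i<i'$ differ by at most $\sqrt n+1$. Choose $q$ so that $q$ and $q+i'-i$ both lie in $(0.95n,n]$ and $i-q\notin B'$. Then $y_i=-y_{i-q}=y_{i'}$. So $y$ equals a constant $\alpha$ on $[0.1n,0.9n]$. By symmetry it is constant on $[-0.9n,-0.1n]$. A class $\{i,i-q\}$ with $i$ near $n/2$ shows that the second constant is $-\alpha$.

If $|i|\le0.2n$ and $0.6n<q\le0.7n$, the class of $i$ is $\{i-q,i,i+q\}$. Its outer terms cancel, so $y_i=0$. It follows that $\alpha=0$.

If $i>0.9n$ and $0.7n<q\le0.8n$, the class of $i$ is $\{i,i-q,i-2q\}$, so $y_i=0$. The case $i<-0.9n$ is symmetric. Thus $y=0$, which proves the claim.

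Now let $w\in L\setminus B$, and choose $j$ with $w_j<-s_j$. For each $i\ne j$, apply the claim with $B'=\{b_i:b\in B\}\setminus\{w_i\}$ to express the indicator of $w_i$ through admissible classes. Multiplying these expressions writes $\mathbf 1_{\{w\}}$ as a linear combination of indicators of grids with $j$th coordinate $w_j$. A point of $B$ in one of these grids would agree with $w$ in every coordinate. So the grids avoid $B$. ∎

**Proof of Theorem 3.1.** Suppose that a nontrivial polar $T'$ has fewer facets than $T$, and let $\ell$ be its normalizing form. Replace $T'$ by the face consisting of the inequalities that hold with equality at all elementary solutions. This keeps every nontrivial facet of $K$ and does not increase the size. We may thus regard $T'$ as a subset of $C$.

Let $D$ be the closed cone generated by $E$ and $T'$. Modulo $E$, it is the homogenization of $T'$. Its facets therefore correspond to those of $T'$, with the possible addition of $D\cap\{\ell=0\}$.

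The recession directions of $T'$ lie in $C\cap\{\ell=0\}$, and hence in $E+\mathbb R^L_+$ by Lemma 2.3(a). Extreme points that define trivial facets also lie in $E+\mathbb R^L_+$. Thus $D=C_0+R$ for a polyhedral cone $R\subseteq\mathbb R^L_+$. By Lemma 2.10, $D$ has at most $n^{O(\log n)}<2^d$ facets. So Proposition 3.2 shows that $D$ contains $\mathbf 1_V$ for every grid $V$. Lemma 3.8 with $B=\emptyset$ gives $\dim D=\dim C$.

Let $H$ be a facet of $C$. It is defined by an extreme point or extreme ray of $K$, whose support $B$ has $O(\log n)$ elements. Then

$$H=(C_0\cap H)+\mathbb R_+^{L\setminus B}.$$

The face $D\cap H$ of $D$ contains $C_0\cap H$, and it contains $\mathbf 1_V$ for all grids $V$ disjoint from $B$. By Lemma 3.8 it has the same span as $H$. Distinct facets of $C$ therefore give distinct facets of $D$.

Finally, Lemma 2.3(c) gives

$$\dim H=|L|+\lfloor|S|/2\rfloor-1>|L|+m.$$

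So none of these facets of $D$ is $D\cap\{\ell=0\}$. Hence $T'$ has at least as many facets as $C$, and so at least as many as $T$. This is a contradiction. ∎

## 4 The size of $T$ when $m\ge2$

It remains to find many facets of the cone $C$.

**Lemma 4.1** *Let $t$ be an integer with $4\le t\le\min\{\gamma_1/6,\ (\log n)/4\}$. If $r_2\ge t$ or $m\ge3$, then $C$ has at least $\frac12n^{t/2-1}$ facets.*

**Proof.** Put $b=\lfloor n/(3t)\rfloor$. As $n/(3t)\ge2n/\gamma_1\ge s_1+1$, we have $b>s_1$.

Call $(a_1,\dots,a_t)\in\{b+1,\dots,2b\}^t$ *good* if the equations

$$\sum_ic_i=t,\qquad\sum_ic_ia_i=\sum_ia_i$$

have only the all-ones solution in $\mathbb Z_+^t$. The first equation has at most $4^t\le\sqrt n$ solutions. Each of these, other than the all-ones vector, spoils at most $b^{t-1}$ tuples. So at least $b^t/2$ tuples are good.

A good tuple has distinct entries, and its sum is at most $2n/3$. Hence there is a family $\mathcal Z$ of good $t$-element sets with a common sum $\Sigma$, such that

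$$s_1<\Sigma\le\frac{2n}3<r_1,\qquad|\mathcal Z|\ge\frac{b^t}{2n\,t!}\ge\tfrac12n^{t/2-1}.$$

For each $Z\in\mathcal Z$ we construct $\pi^Z\in W\setminus C$, in such a way that the midpoint of any two of these vectors lies in $C$. Since $C$ spans $W$, each $\pi^Z$ violates a facet-defining inequality of $C$, and no two violate the same one. This will prove the lemma.

In both cases below, we start with the value $1$ at $r$, the value $1/2$ on $S\setminus\{0,r\}$, and the value $2$ on $L$. We then change a few coefficients.

*Case 1: $r_2\ge t$.* Define

$$u=\Sigma e_1+ne_2\in S,\qquad w=r-(n+t)e_2\in L,\qquad z_a=-ae_1+e_2\in L.$$

Give $u$, $r-u$ and $w$ the values $1/3$, $2/3$ and $1/2$. Give $z_a$ the value $0$ for $a\in Z$. The solution consisting of $u$, $w$ and these $z_a$ costs $5/6$, so $\pi^Z\notin C$.

Suppose that a solution without zero terms costs less than 1 under $(\pi^Z+\pi^{Z'})/2$, where $Z\ne Z'$. Its terms in $L$ can only be $w$ and vectors $z_a$ with $a\in Z\cap Z'$. It has at most two terms that are not of the form $z_a$. As it is not elementary, it contains some $z_a$.

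The first coordinates of the terms not of the form $z_a$ then sum to more than $r_1+s_1=n$. So there are exactly two such terms. One of them is $u$, since otherwise the cost is at least 1. The other has second coordinate below $r_2-n$, so it is $w$.

The first two rows now show that there are exactly $t$ terms $z_a$, and that their indices sum to $\Sigma$. These indices come from a proper subset of $Z$, which contradicts the goodness of $Z$.

*Case 2: $m\ge3$ and $r_2<t$.* Then also $r_3<t$. Define

$$u=ne_1+ne_2-te_3,\qquad u'=ne_1-te_2+ne_3,$$

$$w=r-(2n-\Sigma)e_1-ne_2-ne_3,\qquad z_a=-ae_1+e_2+e_3.$$

We have $u,u'\in S$. The vectors $w$ and $z_a$ lie in $N$ and have first coordinate below $-s_1$. Give $u,u'$ the value $1/3$, give $r-u,r-u'$ the value $2/3$, and give $w$ the value $1/6$. Give $z_a$ the value $0$ for $a\in Z$. The solution consisting of $u,u',w$ and these $z_a$ costs $5/6$.

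Again, suppose that a solution without zero terms costs less than 1 under a midpoint. It has at most two terms in $S$. As it is not elementary, it has a term in $L$, and every such term is $w$ or some $z_a$ with $a\in Z\cap Z'$. The first row therefore forces exactly two terms in $S$. At least one of them is $u$ or $u'$.

If $w$ were absent, the other term in $S$ would have second coordinate below $-s_2$ or third coordinate below $-s_3$. So $w$ is present. Since the cost is less than 1, it occurs exactly once, and both terms in $S$ belong to $\{u,u'\}$. They are different, because otherwise the second or third row would exceed its right-hand side.

As before, there are exactly $t$ terms $z_a$, with indices summing to $\Sigma$. This contradicts the goodness of $Z$. ∎

**Theorem 4.2** *Fix $m\ge2$. For large $n$ and every $r\in I$ with $r_1\ge\dots\ge r_m\ge0$, the minimum size $\nu$ of a nontrivial polar of $K^m(n,r)$ satisfies (2) if $m=2$, and (3) if $m\ge3$.*

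**Proof.** By Theorem 3.1, $\nu$ is the size of $T$. The system (SA) has $n^{O(k)}$ inequalities. Together with Lemma 2.10, this gives the upper bounds.

Let $\theta$ be the minimum that appears in the claimed lower bound. If $\theta\ge36$, apply Lemma 4.1 with $t=\lfloor\theta/6\rfloor$. Since $C/E$ is the homogenization of $T$, the cone $C$ has at most $\nu+1$ facets. Thus $\nu\ge n^{\Omega(\theta)}$.

If $\theta<36$, we use the fact that a pointed polyhedron has at least as many facets as its dimension. This gives $\nu\ge\dim T\ge|L|\ge n$. ∎

**Corollary 4.3** *Fix $m\ge2$, and consider a family of instances $(n,r)$ with $r\in I$ ordered as above.*

*(a) For $m=2$, the family has nontrivial polars of size polynomial in $n$ if and only if $\min\{\gamma_1,r_2\}$ is bounded on it.*

*(b) For $m\ge3$, it has such polars if and only if $\gamma_1$ is bounded on it.*

*(c) The maximum of $\nu$ over $r\in I$ is $n^{\Theta(\log n)}$, and $r=(n,\dots,n)$ attains this order in the exponent.*

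## 5 Conclusion

The facet characterization of [3] extends to any number of rows. For fixed $m\ge2$ and large $n$, the resulting polyhedron is a smallest nontrivial polar. It is compact when the right-hand side stays away from the boundary of the box, and it can have superpolynomial size already for two rows. The passage from nontrivial polars to polaroids in [4] was therefore necessary for a compact description in the original coefficient space that covers all right-hand sides.

Two questions remain. For $m\ge3$, the bounds (3) decide when the size is polynomial, but they do not always determine the order of the exponent. We have also not considered right-hand sides outside $N$.
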